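# No linesearch accelerates the double proximal gradient method without inertia in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A double proximal gradient method selects a stepsize and uses it for two consecutive steps. We prove that, without inertia, no choice of positive stepsizes improves the order $LR^2/N$ of its worst-case error on convex problems in $\ell^2$. Here $L$ is the Lipschitz constant of the gradient, $R$ bounds the initial distance to a solution and $N$ counts the steps. For each $N$, one function defeats all such stepsize sequences at once. The bound therefore covers every linesearch, including randomized ones and those with full knowledge of the function.

More generally, suppose that every increase of the normalized stepsize to a value $h$ is followed by a step of at least $\psi(h)$, where $\psi$ is nondecreasing and $\psi(h)\le h$. For the best of the first $N$ iterates, a worst-case rate $N^{-1-\gamma}$ with $\gamma>0$ is attainable if and only if $\psi$ is bounded. The rate $o(1/N)$ is attainable when $\psi(h)$ grows like $\log h$, and is not when it grows like $(\log h)^a$ with $a>8$.

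*Keywords:* Convex minimization, proximal gradient method, linesearch rule, long steps, lower complexity bound.
*2020 MSC:* 65K05, 90C25, 90C60.

## 1. Introduction

Many models in learning and signal recovery lead to the problem

$$\min_{x\in\mathcal H}F(x),\qquad F=p+q. \tag{1.1}$$

Here $\mathcal H$ is a real Hilbert space, $q$ is proper, lower semicontinuous and convex, and $p$ is convex with an $L$-Lipschitz gradient. The proximal gradient (forward-backward) method is

$$x_k=T_{\lambda_k}x_{k-1},\qquad T_\lambda x=\operatorname{prox}_{\lambda q}(x-\lambda\nabla p(x)),\qquad \lambda_k>0. \tag{1.2}$$

If a solution lies within distance $R$ of $x_0$, the stepsize $1/L$ gives an error of at most $LR^2/(2N)$ after $N$ steps [3]. Linesearches remove the need to know $L$ [4]. In search of faster methods, Kankam et al. [11] took two steps per linesearch. Kesornprom and Cholamjiak [12] added inertia and a new test:

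**Method 1.1.** Inertial double proximal forward-backward method. Compute

$$b_n=a_n+\theta_n(a_n-a_{n-1}),\qquad c_n=T_{\lambda_n}b_n,\qquad a_{n+1}=T_{\lambda_n}c_n,$$

where one backtracking test, applied to both steps together, determines $\lambda_n$.

They proved weak convergence for summable $\theta_n$ and stepsizes bounded away from zero. Reusing a stepsize is also the idea behind the Cauchy–Barzilai–Borwein method [15] and the cyclic Barzilai–Borwein method [6].

Stepsizes alone can accelerate (1.2), as Altschuler and Parrilo [1] showed for $q=0$ and Bok and Altschuler [5] showed in general:

**Method 1.2.** Silver stepsizes. Run (1.2) with $L\lambda_k=1+(1+\sqrt2)^{\nu(k)-1}$, where $2^{\nu(k)}$ is the largest power of two dividing $k$.

Its error is $O(N^{-s})$ for $N=2^j-1$, where $s=\log_2(1+\sqrt2)\approx1.27$. After work of Ma and Chen [13], Jung, Cho and Yun [10] and Ye and Liu [17], Jeong and Hong [9] proved that this order is optimal for predetermined stepsizes. Adaptive and random stepsizes do better still [20, 21]; see also [7] for smoother objectives.

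These results leave open how much a linesearch can gain for a double method. Repetition is no obstacle on quadratics, since Young's Chebyshev steps [18] keep the order $N^{-2}$ when each is used twice. We show that for general convex functions the gain is at most a constant factor (Corollary 3.1). The hard function is fixed before the stepsizes are chosen, whereas in the bounds of [9, 10, 13, 17] it depends on the schedule.

The obstruction is that a long step must be followed at once by a much shorter one. Theorem 3.2 quantifies this, and Theorem 3.1 gives a converse by an explicit schedule. All our results concern (1.2), that is, the case without inertia.

The chain of one-sided Huber terms in Section 3.3 adapts the checkpoint constructions of [10, 13]. What is new is a version that needs only coarse information on the steps, so that all chains can be combined into one function. Building a schedule from two copies of a shorter one comes from [1, 8, 19]. Here the joint must contain two consecutive steps that may both be long.

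## 2. Preliminaries

We use the following standard facts; see [2, 14].

- The map $\operatorname{prox}_{\lambda q}$ is nonexpansive, and $y=\operatorname{prox}_{\lambda q}(x)$ if and only if $(x-y)/\lambda\in\partial q(y)$. Hence the *residual* $v=(x-x^+)/\lambda+\nabla p(x^+)-\nabla p(x)$ of a step $x^+=T_\lambda x$ belongs to $\partial F(x^+)$.
- For all $x,y\in\mathcal H$,
$$p(x)\ge p(y)+\langle\nabla p(y),x-y\rangle+\tfrac1{2L}\|\nabla p(x)-\nabla p(y)\|^2. \tag{2.1}$$

Write $h_k=L\lambda_k$ and $h_0=0$. Throughout, $\psi:[0,\infty)\to[0,\infty)$ is nondecreasing and satisfies $\psi(h)\le h$. For $a>0$, put

$$\Sigma_a(N)=\sum_{0\le j\le\log_2N}\bigl(1+\psi(2^j)\bigr)^{-a}.$$

**Definition 2.1.** A sequence of positive stepsizes is *$\psi$-admissible* if, for every $k\ge1$,

$$h_k>h_{k-1}\quad\Longrightarrow\quad h_{k+1}\ge\psi(h_k).$$

For $\psi(h)=h$, this says that the sequence has no strict local maximum. It holds whenever each stepsize is used at least twice in a row.

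By scaling, we take $L=1$ in all proofs.

**Definition 2.2.** A finite list of steps with sum $\Lambda$ is a *block* if, for every problem (1.1) with $L=1$ and every starting point $x$, the last iterate $y$ and its residual $v$ satisfy

$$\|y-z\|^2+2\Lambda\bigl(F(y)-F(z)\bigr)+\Lambda^2\|v\|^2\le\|x-z\|^2\qquad(z\in\operatorname{dom}q). \tag{2.2}$$

**Lemma 2.1.** *For every $n\ge1$, the list of $n$ steps equal to $1$ is a block.*

*Proof.* Let $x^+=T_1x$, $d=x^+-x$ and $g=\nabla p(x^+)-\nabla p(x)$. The residual is $g-d$. Add the gradient inequality for $p$ at $x$, inequality (2.1) with $y=x^+$, and the subgradient inequality for $q$ at $x^+$. This gives

$$F(z)\ge F(x^+)-\langle g,d\rangle+\tfrac12\|g\|^2-\langle d,z-x^+\rangle,$$

which is (2.2) for $n=1$.

Now let $v_k$ be the residual at $x_k$, $k\ge1$. Taking $z=x_{k+1}$ in the one-step inequality gives $\|v_{k+1}\|\le\|x_{k+1}-x_k\|$. Taking $z=x_k$ then gives $F(x_k)-F(x_{k+1})\ge\|v_{k+1}\|^2$. Since $x_k=\operatorname{prox}_q(x_k+v_k-\nabla p(x_k))$, we also have $\|x_{k+1}-x_k\|\le\|v_k\|$. Thus $\|v_k\|$ is nonincreasing, and

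$$\sum_{k=1}^n\Bigl(\|v_k\|^2+2\bigl(F(x_k)-F(x_n)\bigr)\Bigr)\ge n^2\|v_n\|^2 .$$

Summing the $n$ one-step inequalities proves (2.2). □

**Lemma 2.2.** *Let $f_\iota\ge0$ be countably many convex functions on Hilbert spaces $\mathcal H_\iota$. Suppose that each has a $1$-Lipschitz gradient and a zero of norm at most $1$. Let $w_\iota>0$ with $W=\sum w_\iota<\infty$. Then*

$$p(x)=\sum_\iota w_\iota f_\iota\bigl(x_\iota/\sqrt{w_\iota}\bigr)$$

*is convex on $\bigoplus\mathcal H_\iota$, has a $1$-Lipschitz gradient, and has a zero of norm at most $\sqrt W$. For any stepsizes, the gradient iterates from $0$ satisfy $p(x_n)=\sum_\iota w_\iota f_\iota(x_n^\iota)$, where $x_n^\iota$ are the gradient iterates of $f_\iota$ from $0$ with the same stepsizes.*

*Proof.* Let $z_\iota$ be the given zero of $f_\iota$. The corresponding term is convex and is at most $\frac12\|x_\iota-\sqrt{w_\iota}z_\iota\|^2$. Its gradient $\sqrt{w_\iota}\nabla f_\iota(x_\iota/\sqrt{w_\iota})$ is $1$-Lipschitz and vanishes at $\sqrt{w_\iota}z_\iota$. Hence the sum is finite, its gradient is given componentwise, and the iteration decouples. □

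## 3. Main results

### 3.1. A proximal gradient method with admissible long steps

**Method 3.1.**

**Initialization:** Let $\mathbf h_0$ consist of $1000$ steps equal to $1$.

**Step 1.** Given $\mathbf h_j$ with sum $\Lambda_j$, set

$$\beta_j=\min\Bigl\{1+\psi(\Lambda_j),\sqrt{\Lambda_j/1000}\Bigr\},\qquad \alpha_j=\frac{\Lambda_j}{1000\,\beta_j}.$$

**Step 2.** Set $\mathbf h_{j+1}=(\mathbf h_j,\alpha_j,\beta_j,\mathbf h_j)$.

**Step 3.** Run (1.2) with $\lambda_k=h_k/L$, where $(h_k)$ is the infinite sequence that begins with every $\mathbf h_j$.

We have $1\le\beta_j\le\alpha_j$. We also have $\psi(\alpha_j)\le\beta_j$, because either $\beta_j=1+\psi(\Lambda_j)$ or $\beta_j=\alpha_j$. The sequence increases only at its first step and at steps $\alpha_j$. It is therefore $\psi$-admissible.

### 3.2. Convergence theorem

**Lemma 3.1.** *Let $\mathbf h$ be a block with sum $\Lambda$. If $1\le\beta\le\alpha$ and $\alpha\beta\le\Lambda/1000$, then $(\mathbf h,\alpha,\beta,\mathbf h)$ is a block.*

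*Proof.* Put $\mu=10^{-3}$ and $T=\alpha+\beta\le2\mu\Lambda$. Starting from $x$, let $y_0$ be the end of the first copy of $\mathbf h$. Let $y_1=T_\alpha y_0$ and $y_2=T_\beta y_1$, and let $y_3$ be the end of the second copy. Denote the residuals at $y_0$ and $y_3$ by $v$ and $v'$. Define

$$B_p(z)=p(z)-p(y_0)-\langle\nabla p(y_0),z-y_0\rangle,$$
$$B_q(z)=q(z)-q(y_0)-\langle v-\nabla p(y_0),z-y_0\rangle .$$

Both functions are convex and nonnegative, and they vanish at $y_0$. The two middle steps read

$$y_1=y_0-\alpha v-d_1,\qquad y_2=y_0-Tv-d,\qquad d=d_1+d_2+d_3,$$

where $d_1\in\alpha\,\partial B_q(y_1)$, $d_2=\beta\nabla B_p(y_1)$ and $d_3\in\beta\,\partial B_q(y_2)$. Define $\xi$ by $y_3=y_0-(\Lambda+T)v-\xi$, and put

$$B=B_p(y_3)+B_q(y_3),\qquad \omega=\|\xi\|+\sqrt{\Lambda B},\qquad D=\|d_1\|+\|d_2\|+\|d_3\|.$$

*Step 1: the vectors $d_i$ are small.* Let $G\in\{B_p,B_q\}$ and $u\in\partial G(y)$, where $y=y_0-tv-\chi$ and $0<t\le T$. The subgradient inequality, tested at $y_0$ and at $y_3$, gives

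$$G(y)+\langle u,tv+\chi\rangle\le0,\qquad G(y)-\langle u,(\Lambda+T-t)v+\xi-\chi\rangle\le B.$$

Combine these with weights $\Lambda+T-t$ and $t$. Use also the second inequality alone, and write $r_-=\max\{0,-r\}$. We obtain

$$G(y)+\langle u,\chi\rangle\le\frac t\Lambda\bigl(B+\|u\|\|\xi\|\bigr),\qquad \Lambda\langle u,v\rangle_-\le B+\|u\|\bigl(\|\xi\|+\|\chi\|\bigr). \tag{3.1}$$

Apply the first inequality to $(u,t,\chi)=(d_1/\alpha,\alpha,d_1)$, $(d_2/\beta,\alpha,d_1)$ and $(d_3/\beta,T,d)$. In the second case, (2.1) gives $G(y)\ge\|u\|^2/2$. For nonnegative numbers, $a^2\le ab+c^2$ implies $a\le b+c$. Hence

$$\|d_1\|\le\frac\alpha\Lambda\omega,\qquad \frac{\|d_2\|}\beta\le2\|d_1\|+\frac{2\alpha}\Lambda\omega,\qquad \|d_3\|\le\|d_1\|+\|d_2\|+\frac T\Lambda\omega .$$

So the norms of $d_1,d_2,d_3$ are at most $\mu\omega$, $4\mu\omega$ and $7\mu\omega$. With the second inequality in (3.1), this gives

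$$D\le12\mu\omega,\qquad \Lambda\sum_{i=1}^3\langle d_i,v\rangle_-\le3\alpha B+D(\|\xi\|+D)\le16\mu\omega^2. \tag{3.2}$$

*Step 2: $\omega$ is controlled by the decrease of the residual.* Put

$$e=\xi-d,\qquad \Omega=\|e\|^2+2\Lambda B,\qquad \Delta=\Lambda^2(\|v\|^2-\|v'\|^2).$$

Then $y_3=y_2-\Lambda v-e$ and

$$F(y_0)-F(y_3)=(\Lambda+T)\|v\|^2+\langle v,e+d\rangle-B. \tag{3.3}$$

Apply (2.2) to the second copy, first with $z=y_3$ and then with $z=y_0$:

$$2\Lambda\langle v,e\rangle\ge-\Delta-\|e\|^2,\qquad \Omega+2\langle e,Tv+d\rangle\le\Delta. \tag{3.4}$$

Therefore $(1-T/\Lambda)\Omega-2\|e\|D\le(1+T/\Lambda)\Delta$.

By (3.2) we have $\omega\le\sqrt{3\Omega/2}+12\mu\omega$. Thus $\omega^2\le2\Omega$ and $2\|e\|D\le34\mu\Omega$. It follows that

$$\Delta\ge0,\qquad\Omega\le1.04\,\Delta,\qquad\omega^2\le2.08\,\Delta. \tag{3.5}$$

*Step 3: summation.* For $z\in\operatorname{dom}q$, the subgradient inequalities give

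$$\langle d_1+d_2,z-y_1\rangle+\langle d_3,z-y_2\rangle\le T(B_p+B_q)(z).$$

Consequently,

$$\begin{aligned}
&\|y_2-z\|^2-\|y_0-z\|^2+2T\bigl(F(y_0)-F(z)\bigr)\\
&\quad=\|Tv+d\|^2+2\langle d,z-y_0\rangle-2T(B_p+B_q)(z)\\
&\quad\le\|Tv+d\|^2-2\langle d_1+d_2,\alpha v+d_1\rangle-2\langle d_3,Tv+d\rangle\\
&\quad\le T^2\|v\|^2+2\beta\langle v,d_1+d_2\rangle+3D^2 .
\end{aligned}$$

Add (2.2) for both copies and use (3.3). The result is

$$\|y_3-z\|^2+2(2\Lambda+T)\bigl(F(y_3)-F(z)\bigr)+(2\Lambda+T)^2\|v'\|^2+\Gamma\le\|x-z\|^2,$$

where

$$\begin{aligned}\Gamma={}&\frac{3\Lambda^2+4\Lambda T+T^2}{\Lambda^2}\Delta+2(\Lambda+T)\bigl(\langle v,e\rangle-B\bigr)\\&+2(\Lambda+\alpha)\langle v,d_1+d_2\rangle+2(\Lambda+T)\langle v,d_3\rangle-3D^2 .\end{aligned}$$

By (3.2), (3.4) and (3.5),

$$\Gamma\ge3\Delta-(1+2\mu)\bigl(\Delta+\Omega+32\mu\omega^2\bigr)-432\mu^2\omega^2\ge0.8\,\Delta\ge0 .$$

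This is the required inequality. □

**Theorem 3.1.** *Suppose that (1.1) has a solution within distance $R$ of $x_0$. For every $N\ge1$, Method 3.1 satisfies*

$$\min_{1\le n\le N}F(x_n)-\min F\le\frac{2LR^2}{N}\,e^{-\Sigma_1(N)/8000}.$$

*Proof.* For $N<1000$, this follows from Lemma 2.1 and $\Sigma_1(N)\le10$.

By Lemmas 2.1 and 3.1, every $\mathbf h_j$ is a block. Its length is $N_j=1002\cdot2^j-2$, and (2.2) gives $F(x_{N_j})-\min F\le R^2/(2\Lambda_j)$.

Put $r_l=(1+\psi(2^l))^{-1}$, which is nonincreasing and at most $1$. Since $\Lambda_{i+1}\le4\Lambda_i$, we have $\Lambda_i\le2^{2i+10}$. Therefore

$$\Lambda_{i+1}\ge2\Lambda_i\Bigl(1+\frac{r_{2i+10}}{2000}\Bigr)\ge2\Lambda_i\,e^{r_{2i+10}/4000}.$$

Let $N_j\le N<N_{j+1}$. Then $N<2004\cdot2^j$ and $\lfloor\log_2N\rfloor\le j+10$, so

$$\sum_{i<j}r_{2i+10}\ge\frac12\sum_{l=10}^{2j+9}r_l\ge\frac12\bigl(\Sigma_1(N)-11\bigr).$$

Thus $\Lambda_j\ge\frac{1000}{2004}Ne^{(\Sigma_1(N)-11)/8000}$, which proves the bound. □

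### 3.3. A lower bound for all admissible stepsizes

For $b>0$, let

$$\varphi_b(u)=\int_0^u\min\{b,\max\{0,t/2\}\}\,dt .$$

This function is convex and nonnegative, and its derivative is $\frac12$-Lipschitz. It vanishes for $u\le0$. For $u\ge2b$ it satisfies $\varphi_b'(u)=b$ and $\varphi_b(u)\ge bu/2$.

A *code* consists of an integer $m\ge0$, a number $\Theta\ge1$ and, for each $i=1,\dots,m$, a number $\delta_i\ge1$ and integers

$$\sigma_i\ge0,\qquad\eta_i\ge3,\qquad1\le\nu_i\le5(\sigma_i+1).$$

Given a code, put $\rho_i=2^{\eta_i}$ and $U_1=1$. For $i\le m$, define

$$c_i=(8\rho_i)^{-1/2},\qquad b_i=\frac{c_iU_i}{\delta_i\nu_i},\qquad U_{i+1}=b_i\delta_i\rho_i .$$

Put also

$$c_{m+1}=\frac18,\qquad b_{m+1}=\frac{U_{m+1}}{64\Theta},\qquad\tau_1=-c_1,\qquad\tau_{i+1}=c_{i+1}b_i\delta_i\sigma_i .$$

Choose unit vectors $a_1,\dots,a_{m+1}\in\mathbb R^{m+1}$ with $\langle a_i,a_{i+1}\rangle=-c_{i+1}$ and all other pairs orthogonal. They exist because $c_i\le1/8$, so the prescribed Gram matrix has its spectrum in $[3/4,5/4]$. The *chain* of the code is

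$$f(x)=\sum_{i=1}^{m+1}\varphi_{b_i}(u_i),\qquad u_i=\langle a_i,x\rangle-\tau_i .$$

It is convex and nonnegative, and its gradient is $1$-Lipschitz. It vanishes at the point with $\langle a_1,x\rangle=-c_1$ and $\langle a_i,x\rangle=0$ for $i>1$. This point has norm at most $1$.

**Lemma 3.2.** *Let $h_1,\dots,h_n>0$, and select indices $1\le k_1<\dots<k_m\le n$, called cuts. Put $k_0=0$ and $H_i=h_{k_i}$. Let $s_i$ be the sum of the steps strictly between $k_{i-1}$ and $k_i$, and let $s_{m+1}$ be the sum of the steps after $k_m$.*

*Suppose that $1\le\delta_i\le H_i/8$ and $\Theta\ge\max\{1,s_{m+1}\}$. Define $\sigma_i=\lceil s_i/\delta_i\rceil$, and define $\rho_i=2^{\eta_i}$ by $\delta_i\rho_i\le H_i<2\delta_i\rho_i$. Then there are $\nu_1,\dots,\nu_m$ completing a code whose chain satisfies*

$$f(x_n)\ge\frac1{1400\,\Theta}\prod_{i=1}^m\frac{\rho_i}{200(\sigma_i+1)^2},$$

*where $x_n$ is obtained from $x_0=0$ by gradient steps of sizes $h_1,\dots,h_n$.*

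*Proof.* Put $\kappa_1=1$ and

$$\kappa_{i+1}=\frac{s_i+H_i-\delta_i\sigma_i}{\delta_i\rho_i}\in\Bigl[\frac78,2\Bigr).$$

Let $\nu_i$ be the least positive integer with $\kappa_i\delta_i\nu_i\ge s_i+2\delta_i$. Then

$$s_i+2\delta_i\le\kappa_i\delta_i\nu_i<s_i+4\delta_i,\qquad\frac{\sigma_i+1}2\le\nu_i\le5(\sigma_i+1). \tag{3.6}$$

Define $Y_i=b_i(s_i+H_i)$ for $i\le m$, and $Y_{m+1}=b_{m+1}s_{m+1}$. Define also $E_i=\kappa_ic_iU_i$. The definitions give

$$E_1=-\tau_1,\qquad E_{i+1}=c_{i+1}Y_i-\tau_{i+1},\qquad E_i=\kappa_i\delta_i\nu_ib_i\quad(i\le m).$$

We need two estimates. First, for $i\le m$, (3.6) yields

$$E_i-Y_i\le b_i(4\delta_i-H_i)\le-U_{i+1}/2. \tag{3.7}$$

Second, again for $i\le m$,

$$c_iY_i\le c_i^2U_i\frac{\sigma_i+2\rho_i}{\nu_i}\le4\rho_ic_i^2U_i=U_i/2. \tag{3.8}$$

The bound $c_iY_i\le U_i/2$ also holds for $i=m+1$, since $Y_{m+1}\le U_{m+1}/64$.

Call the steps $k_{i-1}<k\le k_i$ *phase $i$*, and call the remaining steps phase $m+1$. We claim that every step of phase $i$ uses the gradient $b_ia_i$.

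Assume the claim for all steps before a given step of phase $i$. The current point is then

$$-\sum_{l<i}Y_la_l-ya_i,\qquad0\le y\le b_is_i .$$

At this point the terms of $f$ behave as follows.

- For $l<i$, we have $u_l\le E_l-Y_l+c_{l+1}Y_{l+1}\le0$ by (3.7) and (3.8).
- For $l=i+1$, we have $u_l=c_{i+1}y-\tau_{i+1}\le0$. For $l>i+1$, we have $u_l=-\tau_l\le0$.
- We have $u_i=E_i-y$. If $i\le m$, this is at least $2b_i$ by (3.6). If $i=m+1$, it is at least $6U_{m+1}/64\ge2b_{m+1}$.

Hence the gradient is $b_ia_i$, and the claim follows by induction.

The bound $u_{m+1}\ge6U_{m+1}/64$ also holds at $x_n$. Thus $f(x_n)\ge3U_{m+1}^2/(4096\,\Theta)$. Finally,

$$\frac{U_{i+1}^2}{U_i^2}=\frac{\rho_i}{8\nu_i^2}\ge\frac{\rho_i}{200(\sigma_i+1)^2}.$$

Multiplying these ratios proves the lemma. □

**Theorem 3.2.** *Let $\psi$ be unbounded. There is $c_\psi>0$ with the following property. For all $L,R>0$ and $N\ge1$, there is a convex function $p$ on $\ell^2$, with an $L$-Lipschitz gradient and a minimizer of norm at most $R$, such that*

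$$\min_{0\le n\le N}p(x_n)-\min p\ge c_\psi\,\frac{LR^2}{N}\,e^{-6\Sigma_{1/8}(N)}$$

*for the iteration (1.2) with $q=0$, $x_0=0$ and every $\psi$-admissible sequence of stepsizes.*

*Proof.* By scaling, let $L=R=1$. Put

$$\varepsilon_j=(1+\psi(2^j))^{-1/8},\qquad C_0=\inf_{\eta\ge3}\frac{2^{\eta/8}}{4000\,\eta^2}\in(0,1),\qquad C_1=\frac{C_0}{18^5}.$$

Fix $j_0$ with $\varepsilon_{j_0}\le C_1^2$. For $j\ge j_0$ we then have $2^j\ge\psi(2^j)\ge8$ and $1+2\varepsilon_j\le\sqrt2$. Define

$$J=j_0+2\lfloor\log_2N\rfloor+2,\qquad V=\sum_{j=j_0}^J\varepsilon_j,\qquad M=2^{j_0}Ne^{2V}.$$

Since $\varepsilon_j$ is nonincreasing and at most $1$, we have $V\le2\Sigma_{1/8}(N)+1$.

*Step 1: the function.* For each $j\in\{j_0,\dots,J\}$, take all codes with $\Theta\in\{1,M\}$ and $\delta_i\in\{1,2^{j-3}\}$. Give such a code the weight

$$w=\frac{\varepsilon_j}{4V}\prod_{i=1}^m\frac1{20(\sigma_i+1)^3\eta_i^2}.$$

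The sum of one factor over all $(\delta_i,\sigma_i,\eta_i,\nu_i)$ is at most

$$\frac12\sum_{\sigma\ge0}(\sigma+1)^{-2}\sum_{\eta\ge3}\eta^{-2}<\frac12 .$$

Summing over $m$, $\Theta$ and $j$ shows that the total weight is at most $1$. Let $p$ be the weighted direct sum of the chains, as in Lemma 2.2. It is defined on a space isometric to $\ell^2$, and $\min p=0$. It does not depend on the stepsizes.

For any choice of $j$, cuts, $\delta_i$ and $\Theta$ allowed by this family and by Lemma 3.2, Lemmas 2.2 and 3.2 give

$$p(x_n)\ge\frac{\varepsilon_jP}{5600\,V\Theta},\qquad P=\prod_{i=1}^m\frac{C_0\,\rho_i^{7/8}}{(\sigma_i+1)^5}. \tag{3.9}$$

*Step 2: choice of a threshold.* Fix an admissible sequence and $n\le N$. Among $h_1,\dots,h_n$, let $S_j$ be the sum of the steps smaller than $2^j$, and let $n_j$ be the number of the other steps. Then

$$S_{j_0}\le2^{j_0}N,\qquad S_{j+1}\le S_j+2^{j+1}n_j .$$

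Let $j\ge j_0$ be the first index such that

$$n_j=0\qquad\text{or}\qquad2^jn_j\ge\varepsilon_jS_j. \tag{3.10}$$

For $j_0\le i<j$, we have $S_{i+1}\le(1+2\varepsilon_i)S_i$. If $j>j_0$, the failure of (3.10) at $j-1$ gives

$$2^{j-1}<S_{j-1}\le2^{j_0}N\,2^{(j-1-j_0)/2}.$$

Hence $j\le J$ in every case. It follows that

$$S_j\le M,\qquad2^j\le2M. \tag{3.11}$$

If $n_j=0$, the sum of all $n$ steps is at most $M$. Apply (3.9) with the index $j_0$, no cuts and $\Theta=M$. This gives $p(x_n)\ge\varepsilon_{j_0}/(5600\,VM)$.

*Step 3: choice of the cuts.* Suppose that $n_j\ge1$, and write $A=2^j$ and $\varepsilon=\varepsilon_j$. Call $k\le n$ *leading* if $h_k\ge A>h_{k-1}$. By admissibility, a leading index satisfies $h_{k+1}\ge\psi(A)$.

Take as cuts all $k\le n$ with $h_k\ge A$, together with all successors $k+1\le n$ of leading indices. Use $\delta_i=A/8$ at leading cuts and $\delta_i=1$ at the others. Every other step is smaller than $A$, so $\sum_{i=1}^{m+1}s_i\le S_j$.

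Let $l\ge1$ be the number of leading cuts and $t$ the number of nonleading cuts. The successor of a leading index is never leading. Hence either $t\ge l$, or $t=l-1$ and $n$ is leading.

A nonleading cut directly follows a cut and has $H_i\ge\psi(A)\ge8$. So $\sigma_i=0$ and $\rho_i\ge\psi(A)/2$. Its factor in $P$ is at least $C_0\varepsilon^{-7}/4$.

At a leading cut, $\sigma_i+1\le2+8s_i/A$. Put $r=\max\{l,t\}$, and note that $r\ge n_j/2$. Add $r-l$ factors equal to $2$, and apply the arithmetic-geometric mean inequality and (3.10):

$$\prod_{\text{leading}}(\sigma_i+1)\le\Bigl(2+\frac{8S_j}{rA}\Bigr)^r\le\Bigl(\frac{18}\varepsilon\Bigr)^r.$$

Therefore

$$P\ge(C_1\varepsilon^5)^r\,(C_1\varepsilon^{-7})^t .$$

If $t\ge l$, then $r=t\ge1$ and $P\ge(C_1^2\varepsilon^{-2})^t\ge\varepsilon^{-1}$. By (3.11) we may take $\Theta=M$, which gives $\varepsilon P/\Theta\ge1/M$.

If $t=l-1$, then $r=t+1$ and $P\ge C_1\varepsilon^5$. The last step is a cut, so $s_{m+1}=0$ and we may take $\Theta=1$. By (3.11), $\varepsilon^{-6}\le1+A\le3M$. Thus $\varepsilon P/\Theta\ge C_1/(3M)$.

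In all cases, (3.9) gives

$$p(x_n)\ge\frac{\min\{\varepsilon_{j_0},C_1/3\}}{5600\,VM}.$$

Since $VM\le2^{j_0}Ne^{3V}\le2^{j_0}e^3Ne^{6\Sigma_{1/8}(N)}$, the theorem follows. □

### 3.4. Consequences

**Corollary 3.1.** *There is an absolute constant $c>0$ with the following property. For all $L,R,N$, there is one problem (1.1) on $\ell^2$, with $q=0$ and a solution within distance $R$ of $x_0$, on which*

$$\min_{0\le n\le N}F(x_n)-\min F\ge\frac{cLR^2}{N}$$

*for every sequence of positive stepsizes without a strict local maximum. In particular, this holds whenever each stepsize is used at least twice in a row.*

*Proof.* For $\psi(h)=h$, the sums $\Sigma_{1/8}(N)$ are bounded. Apply Theorem 3.2. □

By Lemma 2.1, the constant stepsize $1/L$ is optimal in this class up to an absolute factor. The corollary covers Method 1.1 with $\theta_n=0$ and any replacement of its linesearch, with no upper limit on the trial steps.

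**Corollary 3.2.** *Consider the iteration (1.2) with $\psi$-admissible stepsizes. Measure the error by the best of the first $N$ iterates, in the worst case over problems (1.1) on $\ell^2$ with given $L$ and $R$.*

1. *Some stepsize rule attains $O(N^{-1-\gamma})$ for some $\gamma>0$ if and only if $\psi$ is bounded.*
2. *If $\sum_j(1+\psi(2^j))^{-1}=\infty$, then Method 3.1 attains $o(1/N)$.*
3. *If $\sum_j(1+\psi(2^j))^{-1/8}<\infty$, then the optimal order is exactly $1/N$.*

*Proof.* If $\psi$ is bounded, then $\Sigma_1(N)\ge(\log_2N)/(1+\sup\psi)$. If $\psi$ is unbounded, then $\Sigma_{1/8}(N)=o(\log N)$. All three statements now follow from Theorems 3.1 and 3.2. □

For $\psi(h)=\min\{h,\log^a(1+h)\}$, part 2 applies when $0<a\le1$, and part 3 applies when $a>8$. Part 3 also covers all rules satisfying $\lambda_{k+1}\ge\theta\lambda_k$ for a fixed $\theta\in(0,1]$.

One function can also serve for all $N$ at once.

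**Corollary 3.3.** *Let $(e_n)_{n\ge1}$ be positive and nonincreasing. The following are equivalent.*

1. *$\sum_ne_n<\infty$.*
2. *There are a solvable problem (1.1) on $\ell^2$ and a starting point such that $F(x_n)-\min F\ge e_n$ for all $n\ge1$, for every sequence of positive stepsizes in which each stepsize is used at least twice in a row.*

*Proof.* Assume 1. For $i\ge1$, take the function of Corollary 3.1 with $L=R=1$ and $N=2^i$. Give it the weight $2^ie_{2^{i-1}}/c$. These weights are summable by Cauchy's condensation test. By Lemma 2.2, the direct sum has error at least $e_{2^{i-1}}\ge e_n$ for $2^{i-1}\le n\le2^i$.

Assume 2, and use the constant stepsize $1/L$. Summing the one-step inequality of Lemma 2.1 at a minimizer shows that the errors are summable. □

Summability also characterizes the decay of convex gradient flows in Hilbert spaces [16]. By Corollary 3.3, optimizing the stepsizes of a double method does not change this threshold.

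## 4. Application to Data Classification

The hard function of Theorem 3.2 is the training loss of a linear classifier. Indeed, $w\varphi_b(u/\sqrt w)=\varphi_{b\sqrt w}(u)$, so it has the form

$$p(x)=\sum_i\varphi_{b_i}\bigl(m_i-y_i\langle f_i,x\rangle\bigr). \tag{4.1}$$

This is a Huberized hinge loss with unit feature vectors $f_i$ and labels $y_i\in\{-1,1\}$. The margins $m_i\in\mathbb R$ and the slopes $b_i>0$ depend on the sample.

Suppose that the steps satisfy $h_k\le\bar h$ for a prescribed bound $\bar h$, however large. The proof then uses only codes with $m\le N$, $\rho_i\le\bar h$ and $\sigma_i\le N\bar h+1$. There are finitely many such codes, and the others can be deleted. So for each $N$ and $\bar h$, Corollary 3.1 holds with the same constant for a finite training set in a finite-dimensional space.

The extreme learning machine of [12] leads to the LASSO problem with $p(x)=\|Hx-B\|_2^2$ and $q(x)=\tau\|x\|_1$. Theorem 3.1 applies to it with $L=2\|H\|^2$. We do not claim the lower bound for this quadratic loss.

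## 5. Discussion

A first long step can enter a steep region of the objective, and the next step multiplies the large gradient found there. A linesearch can protect one chain by changing the timing of its long steps. Theorem 3.2 shows that it cannot protect all chains, because the amplification outweighs the small weight that each timing receives in the direct sum.

The results have limits. Inertial steps are not covered, so neither the weak convergence theorem of [12] nor the $O(N^{-2})$ rate of FISTA [3] is affected. The hard functions have infinite or very large dimension and are not strongly convex. The constants are not optimized. For $\psi(h)$ of order $(\log h)^a$, we have not decided whether $o(1/N)$ is attainable when $1<a\le8$.

## 6. Conclusions

Without inertia, a proximal gradient method that uses each positive stepsize twice has optimal worst-case order $LR^2/N$ in $\ell^2$, however its stepsizes are selected. Under the admissibility condition of Definition 2.1, a polynomial improvement is possible exactly when the step following an increase is allowed to fall to a bounded level. Finding the exact logarithmic threshold and a strongly convex analogue remain open problems.

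## References

[1] J.M. Altschuler, P.A. Parrilo, Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization, arXiv:2309.16530.

[2] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, 2011.

[3] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009), 183–202.

[4] J.Y. Bello Cruz, T.T.A. Nghia, On the convergence of the forward-backward splitting method with linesearches, Optim. Methods Softw. 31 (2016), 1209–1238.

[5] J. Bok, J.M. Altschuler, Accelerating proximal gradient descent via silver stepsizes, Conference on Learning Theory, 2025.

[6] Y.-H. Dai, W.W. Hager, K. Schittkowski, H. Zhang, The cyclic Barzilai–Borwein method for unconstrained optimization, IMA J. Numer. Anal. 26 (2006), 604–627.

[7] M. Divilkovskiy, A. Gasnikov, N. Tupitsa, Stepsize-based acceleration of gradient descent with unknown smoothness constants, arXiv:2612.49304.

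[8] B. Grimmer, K. Shu, A.L. Wang, Composing optimized stepsize schedules for gradient descent, arXiv:2410.16249.

[9] Y. Jeong, Y. Hong, Silver rate is sharp for gradient descent, arXiv:2611.30100.

[10] M. Jung, H. Cho, C. Yun, Stronger lower bounds for (non-)anytime acceleration of gradient descent, arXiv:2609.04032.

[11] K. Kankam, N. Pholasa, P. Cholamjiak, On convergence and complexity of the modified forward-backward method involving new linesearches for convex minimization, Math. Methods Appl. Sci. 42 (2019), 1352–1362.

[12] S. Kesornprom, P. Cholamjiak, A double proximal gradient method with new linesearch for solving convex minimization problem with application to data classification, Results Nonlinear Anal. 5 (2022), 412–422.

[13] J. Ma, Y. Chen, A lower bound for stepsize-based acceleration of gradient descent, arXiv:2608.10418.

[14] Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.

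[15] M. Raydan, B.F. Svaiter, Relaxed steepest descent and Cauchy–Barzilai–Borwein method, Comput. Optim. Appl. 21 (2002), 155–167.

[16] J.W. Siegel, S. Wojtowytsch, A qualitative difference between gradient flows of convex functions in finite- and infinite-dimensional Hilbert spaces, arXiv:2310.17610.

[17] Y. Ye, K. Liu, Silver rate is (almost) optimal for gradient descent, arXiv:2609.09152.

[18] D. Young, On Richardson's method for solving linear systems with positive definite matrices, J. Math. Phys. 32 (1953), 243–255.

[19] Z. Zhang, R. Jiang, Accelerated gradient descent by concatenation of stepsize schedules, arXiv:2410.12395.

[20] Adaptive gradient descent breaks the silver rate, preprint, arXiv:2612.38130.

[21] On randomization in smooth convex optimization and beating the silver exponent, preprint, arXiv:2612.42935.
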